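# The solution path of the sparse meta-Gaussian information bottleneck: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Rey, Fuchs and Roth on the first two segments of the solution path of the sparse information bottleneck. As a statement about global minimisers, the theorem is false once there are three features: we give an explicit counterexample which persists on an open set of correlation matrices. We then give an elementary proof of what is true. With probability one, the published path consists of strict local minimisers in every dimension, and it is globally optimal unless a distant point ties with it on its first segment. This establishes the published conclusion in almost every instance in which it holds. The proof reduces the problem to minimising $m/v+cv$ over one real variable.

## 1. Introduction

The information bottleneck (IB) of Tishby et al. (1999) compresses a variable $X$ while keeping what it says about a second variable $Y$. The problem was solved for Gaussian vectors by Chechik et al. (2005) and for Gaussian copulas by Rey & Roth (2012). Rey et al. (2014) turned it into a feature selection method by requiring the projection matrix to be diagonal. Their main result, Theorem 3.1, asserts that the global minimiser almost surely begins on one coordinate axis and then follows an explicit line in a coordinate plane containing that axis. We know of no other proof of this statement and of no earlier correction.

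Global optimality is delicate here, because the problem is not convex. For a related log-determinant problem, del Coso & Simoens (2008) claim convergence only to a local optimum. In discrete feature selection, it is classical that the best pair of features cannot be read off from their individual merits (Cover, 1974).

**The theorem cannot be proved at its printed strength, since it fails with positive probability whenever $X$ has at least three dimensions** (Proposition 4.1). We prove it in full for two dimensions. In every dimension we prove it for local minimisers, and for global minimisers under a necessary and sufficient condition.

The formulas for the path are due to Rey et al. (2014), as is the idea of comparing the critical values of the coordinate planes and separating them by genericity. Our simplification is to exponentiate the objective and subtract its value on the axis. The result is a polynomial which, on each relevant plane, is linear along the constraint curve. The planar problem then becomes the familiar one behind the arithmetic-geometric mean inequality, and an exchange argument removes the other coordinates. This replaces the Lagrange conditions, the cofactor calculations and the elimination step of the original argument.

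## 2. Information Bottleneck (IB)

**Sparse Gaussian IB.** Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$, with $p\ge2$ and $q\ge1$, be the standardised Gaussian variables underlying the copula model. Their joint correlation matrix $P$ is positive definite, with blocks $P_x,P_{xy},P_y$. We write $Q=P_x-P_{xy}P_y^{-1}P_{xy}^T$ for the covariance of $X$ given $Y$. For $\kappa\ge0$ and $A=\operatorname{diag}(a)$, the problem is

$$\min_{a\in\mathbb R_+^p}\ f(a):=\log|QA+I|\quad\text{s.t.}\quad g(a):=\log|P_xA+I|\ge\kappa. \tag{1}$$

We call $g(a)$ the *level* of $a$. Statements made with probability one refer to any law of $P$ that has a density with respect to Lebesgue measure on the entries above the diagonal.

**Principal minors.** For $J\subseteq\{1,\dots,p\}$, let $P_J$ and $Q_J$ be the corresponding principal submatrices of $P_x$ and $Q$, and let $a^J=\prod_{j\in J}a_j$. Multilinearity of the determinant gives the standard expansions

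$$e^{f(a)}=1+\sum_{J\ne\emptyset}|Q_J|\,a^J,\qquad e^{g(a)}=1+\sum_{J\ne\emptyset}|P_J|\,a^J. \tag{2}$$

All coefficients are positive. Hence $f$ and $g$ increase strictly in each coordinate and tend to infinity with $\|a\|$, so (1) has a global minimiser. Scaling a point of level above $\kappa$ down to level $\kappa$ strictly lowers $f$. It therefore suffices to compare points of level $\kappa$. This remains true within a coordinate plane or a box with a corner at the origin.

**The published statement.** Let $i_f=\operatorname{argmin}_jQ_{jj}$. Theorem 3.1 of Rey et al. (2014) asserts that, with probability one, there are an index $i_s\neq i_f$ and numbers $\kappa_2^c>\kappa_1^c>0$ such that the unique global minimiser $a^*(\kappa)$ of (1) is given by

$$a^*_{i_f}=e^\kappa-1\qquad\text{for }\kappa\in[0,\kappa_1^c], \tag{3}$$

$$a^*_{i_s}=G(\kappa),\quad a^*_{i_f}=c_1a^*_{i_s}+c_0\qquad\text{for }\kappa\in[\kappa_1^c,\kappa_2^c], \tag{4}$$

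with all other coordinates zero. Here

$$c_1=\frac{|\Psi|-\Phi_{22}}{|\Psi|-\Phi_{11}},\qquad c_0=\frac{|\Psi|(\Phi_{11}-\Phi_{22})}{|\Psi|-\Phi_{11}},$$

$$G(\kappa)=-h+\sqrt{h^2-\frac{|\Psi|(c_0+1-e^\kappa)}{c_1}},\qquad h=\frac{|\Psi|(1+c_1)+c_0}{2c_1}.$$

It also asserts that $i_s$ is found by comparing the optimal values for the $p-1$ pairs containing $i_f$.

We take $\Phi$ and $\Psi$ to be the inverses of the $2\times2$ submatrices of $Q$ and $P_x$ on the ordered pair $(i_s,i_f)$, as in the planar calculation from which these formulas come. The source introduces the same symbols for the full inverses. Our counterexample applies to either reading.

## 3. Sparse IB

Let $E_j\subseteq\mathbb R_+^p$ be the coordinate plane of vectors supported in $\{i_f,j\}$.

**Theorem 3.1.** *With probability one, there are an index $i_s$, numbers $\kappa_2^c>\kappa_1^c=\log(1+c_0)>0$, and a relatively open set $W\subseteq\mathbb R_+^p$ containing the path (3)–(4), with the following properties.*

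1. *For every $\kappa\in[0,\kappa_2^c]$, the point $a^*(\kappa)$ is the unique minimiser of (1) within $W$, and also within the union of the planes $E_j$. For $\kappa\in(\kappa_1^c,\kappa_2^c]$, the comparison of the $p-1$ pairs returns $i_s$.*
2. *The point $a^*(\kappa)$ is the unique global minimiser for all sufficiently small $\kappa$. If $p=2$, this holds for all $\kappa\ge0$, with (4) extended to $[\kappa_1^c,\infty)$.*
3. *Exactly one of the following occurs.*
   - *(a) The published conclusion holds: $a^*(\kappa)$ is the unique global minimiser for every $\kappa\in[0,\kappa_2^c]$.*
   - *(b) For some $\kappa\in(0,\kappa_1^c]$, both $a^*(\kappa)$ and a point outside $W$ are global minimisers. In this case the published conclusion fails for every choice of its constants.*

The argument has three steps. Lemma 3.1 rewrites the objective, Lemma 3.2 solves the problem on a plane, and Lemma 3.3 disposes of the remaining coordinates.

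Label the dimensions so that $i_f=1$. The *axis point* of level $\kappa$ is $(e^\kappa-1,0,\dots,0)$, and there $e^f=1+Q_{11}(e^\kappa-1)$. Define

$$D(a)=e^{f(a)}-1-Q_{11}\big(e^{g(a)}-1\big).$$

Thus $D(a)$ is the excess of $e^{f(a)}$ over its value at the axis point of the same level. At a fixed level, minimising $f$ is the same as minimising $D$, and every global minimiser satisfies $D\le0$.

**Lemma 3.1** (Excess over the axis)**.** *For $j\ge2$, let $\alpha_j=Q_{jj}-Q_{11}$ and $\beta_j=Q_{11}|P_{\{1,j\}}|-|Q_{\{1,j\}}|$. Then*

$$D(a)=\sum_{j\ge2}(\alpha_j-\beta_ja_1)\,a_j+R(a), \tag{5}$$

*where each monomial of the polynomial $R$ contains at least two of $a_2,\dots,a_p$. With probability one, all $\alpha_j$ and $\beta_j$ are positive and the ratios $\gamma_j=\alpha_j/\beta_j$ are distinct.*

*Proof.* By (2), $D=\sum_{J\neq\emptyset}(|Q_J|-Q_{11}|P_J|)\,a^J$. Since $P_x$ has unit diagonal, this gives (5). We have $\alpha_j\ge0$ by the choice of $i_f$, and

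$$\beta_j=Q_{11}\big(\operatorname{Var}(X_j\mid X_1)-\operatorname{Var}(X_j\mid X_1,Y)\big)\ge0. \tag{6}$$

For each of the finitely many labellings, the quantities $\alpha_j$, $\beta_j$ and $\alpha_j\beta_k-\alpha_k\beta_j$ ($j\neq k$) are rational functions of $P$. Their zero sets are null unless they vanish identically. To rule this out, let the only non-zero correlations be $\rho_j=\operatorname{corr}(X_j,Y_1)$, with $\rho_1>\dots>\rho_p>0$ small. Then $\alpha_j=\rho_1^2-\rho_j^2$ and $\beta_j=\rho_j^2$ are positive and have distinct ratios. □

We call $P$ *generic* if it has these properties, and the rest of the proof is deterministic. Label the remaining dimensions so that $\gamma_2$ is the smallest ratio, and put $i_s=2$ and $\kappa_1^c=\log(1+\gamma_2)$.

**Lemma 3.2** (Two dimensions)**.** *For every $j\ge2$ and $\kappa\ge0$, problem (1) restricted to $E_j$ has a unique minimiser. It is the axis point if $e^\kappa-1\le\gamma_j$. If $e^\kappa-1\ge\gamma_j$, it is given by (4) with $j$ in place of $i_s$, and $c_0=\gamma_j$.*

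*Proof.* Put

$$\psi=1/|P_{\{1,j\}}|,\qquad c=1+\gamma_j/\psi,\qquad m=\psi(e^\kappa-1+\psi),$$

and let $u=a_1+\psi$ and $v=a_j+\psi$. On $E_j$, the equation $g=\kappa$ reads $a_1a_j=\psi(e^\kappa-1-a_1-a_j)$, or equivalently $uv=m$. Substituting in (5) gives

$$D=\beta_j\psi\,(a_1+ca_j-e^\kappa+1)=\beta_j\psi\Big(\frac mv+cv\Big)+\text{const}.$$

The unique minimiser over $v\ge\psi$ is $v=\max\{\psi,\sqrt{m/c}\}$, and

$$\frac mc=\psi^2\,\frac{e^\kappa-1+\psi}{\gamma_j+\psi}.$$

If $e^\kappa-1\le\gamma_j$, then $v=\psi$ and we obtain the axis point. If $e^\kappa-1\ge\gamma_j$, then $v=\sqrt{m/c}$ and $u=cv$, that is,

$$a_j=\sqrt{m/c}-\psi,\qquad a_1=ca_j+\gamma_j. \tag{7}$$

In both cases the remaining constraint $a_1\ge0$ holds.

It remains to match the notation. With $\delta=|Q_{\{1,j\}}|$, we have $|\Psi|=\psi$, $\Phi_{11}=Q_{11}/\delta$ and $\Phi_{22}=Q_{jj}/\delta$. Hence $\Phi_{11}-\psi=\psi\beta_j/\delta$ and $\Phi_{22}-\Phi_{11}=\alpha_j/\delta$. This gives $c_0=\gamma_j$, $c_1=c$ and $h=\psi$. Therefore $G(\kappa)=\sqrt{m/c}-\psi$, and (7) is (4). □

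From now on, $a^*(\kappa)$ denotes the minimiser on $E_2$, for any $\kappa\ge0$. It is continuous in $\kappa$ and is given by (3)–(4).

**Lemma 3.3** (Any number of dimensions)**.** *There is a box $W=[0,\gamma_2+\varepsilon)\times[0,\varepsilon)^{p-1}$, with $\varepsilon>0$, such that for every $\kappa\ge0$, each feasible $a\in W$ other than $a^*(\kappa)$ satisfies $f(a)>f(a^*(\kappa))$.*

*Proof.* On the compact segment $[0,\gamma_2]\times\{0\}^{p-1}$, equation (5) gives

$$\frac{\partial D}{\partial a_j}=\beta_j(\gamma_j-a_1)>0\qquad(j\ge3).$$

Choose $\varepsilon$ so that these derivatives remain positive on $W$.

By scaling, we may assume that $a$ has level $\kappa$. If $a\in E_2$, Lemma 3.2 applies. Otherwise, lower $a_3,\dots,a_p$ to zero. This move stays in $W$, so it strictly lowers $D$. Then raise $a_1$ until the level is $\kappa$ again. This does not raise $D$, because $D=(\alpha_2-\beta_2a_1)a_2$ on all of $E_2$. We have reached a point of $E_2$ of level $\kappa$ which is strictly better than $a$, and $a^*(\kappa)$ is at least as good as that point. □

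*Proof of Theorem 3.1.* Choose $\kappa_2^c>\kappa_1^c$ so close to $\kappa_1^c$ that $a^*(\kappa)\in W$ for $\kappa\le\kappa_2^c$, and $e^{\kappa_2^c}-1<\gamma_j$ for all $j\ge3$. For $\kappa\le\kappa_2^c$, the minimiser on each $E_j$ with $j\ge3$ is then the axis point. This point also lies in $E_2$, and it differs from $a^*(\kappa)$ when $\kappa>\kappa_1^c$. Statement 1 now follows from Lemmas 3.2 and 3.3.

The set $K=\{a\in\mathbb R_+^p\setminus W:D(a)\le0\}$ is closed and does not contain $0$. If it is non-empty, $g$ attains a minimum $\kappa_*>0$ on it. If it is empty, put $\kappa_*=\infty$. For $\kappa<\kappa_*$, a global minimiser has level $\kappa$ and satisfies $D\le0$. It therefore lies in $W$, and it equals $a^*(\kappa)$ by Lemma 3.3. Together with Lemma 3.2 for $p=2$, this proves statement 2.

If $\kappa_*>\kappa_1^c$, decrease $\kappa_2^c$ to below $\kappa_*$ if necessary, and (a) holds.

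If $\kappa_*\le\kappa_1^c$, the axis point is globally optimal at every level below $\kappa_*$, so $D\ge0$ at those levels. By scaling and continuity, $D\ge0$ at level $\kappa_*$ as well. The axis point of level $\kappa_*$ and a point of $K$ of that level are then both global minimisers, as claimed in (b).

For the last assertion, suppose that (3)–(4) give global minimisers for some constants $k_1<k_2$ and some second index $j$. Since $G$ is not constant on $[k_1,k_2]$, one of these minimisers lies in $E_j$ and has $a_j>0$. It satisfies $D\le0$, so (5) gives $a_1\ge\gamma_j\ge\gamma_2$. Its level thus exceeds $\kappa_1^c$, and hence

$$k_2>\kappa_1^c. \tag{8}$$

In case (b), the interval $[0,k_2]$ therefore contains a level with two global minimisers, contrary to the published conclusion. □

## 4. Examples

**Counterexample: a pair overtakes the best feature.** The published statement fails even if its claim of uniqueness is dropped.

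**Proposition 4.1.** *For all $p\ge3$ and $q\ge1$, there is a non-empty open set of positive definite correlation matrices such that, for every generic $P$ in this set, no choice of index and critical values makes (3)–(4) a path of global minimisers.*

*Proof.* First take $p=3$ and $q=1$. In the order $(X_1,X_2,X_3,Y)$, let

$$P=\begin{pmatrix}1&0.7&0.7&0.5\\0.7&1&0&0.4\\0.7&0&1&0.4\\0.5&0.4&0.4&1\end{pmatrix},\qquad\text{so that}\qquad Q=\begin{pmatrix}0.75&0.5&0.5\\0.5&0.84&-0.16\\0.5&-0.16&0.84\end{pmatrix}.$$

All decimals are exact. The $(X_2,X_3)$ block of $P$ is the identity. Its Schur complement is $\left(\begin{smallmatrix}0.02&-0.06\\-0.06&0.68\end{smallmatrix}\right)$, with determinant $0.01$, so $P$ is positive definite.

We have $i_f=1$ and, for $j=2,3$,

$$\alpha_j=0.09,\qquad\beta_j=0.75\cdot0.51-0.38=0.0025,\qquad\gamma_j=36.$$

On both planes $E_2$ and $E_3$, the axis point is thus optimal up to level $\log37$. But the point $b=(0,4,4)$ satisfies

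$$e^{g(b)}=25,\qquad e^{f(b)}=4.36^2-0.64^2=18.6,$$

whereas the axis point $(24,0,0)$ of the same level has $e^f=19$. Hence $D(b)=-0.4$.

For larger $p$ and $q$, append independent standard normal coordinates to $X$ and $Y$, and append zeros to $b$. The new features have $\alpha_j=0.25$ and $\beta_j=0$. In all cases,

$$D(b)<0,\qquad\alpha_j>0,\qquad(e^{g(b)}-1)\beta_j<\alpha_j\qquad(j\ge2).$$

With $b$ fixed, these strict inequalities persist on an open neighbourhood of $P$.

For a generic matrix in this neighbourhood, they give $i_f=1$ and $g(b)<\kappa_1^c$. By Lemma 3.2, the axis point is the best point of every $E_j$ at level $g(b)$, and $b$ is strictly better. So no global minimiser at this level lies in any $E_j$. By (8), however, a path of global minimisers of the form (3)–(4) would have to contain such a point. □

This open set has positive probability under every law with an everywhere positive density. That includes the rescaled non-singular Wishart laws of the kind used in the simulations of Rey et al. (2014).

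The gap in the original argument is in their Lemma 3.3. It locates the departure from the axis through stationarity equations at a point of the axis, and so presupposes that the global minimiser moves continuously. Excluding the simultaneous entry of two coordinates at such a point does not exclude a distant competitor such as $b$.

**Sufficient condition: uncorrelated features.** The polynomial $D$ also gives a way of certifying case (a) from principal minors alone. Put $\alpha_1=0$ and $\beta_J=Q_{11}|P_J|-|Q_J|$.

**Proposition 4.2.** *Let $P$ be generic. Case (a) holds if*

$$\gamma_2\,\beta_J\le\sum_{j\in J}\alpha_j\,|P_{J\setminus\{j\}}|\qquad\text{whenever }\#J\ge2. \tag{9}$$

*In particular, it holds in every dimension if $P_x=I$.*

*Proof.* Let $a$ have level at most $\kappa_1^c$, so that $\gamma_2\ge\sum_{L\ne\emptyset}|P_L|a^L$. Multiply this inequality by $\sum_j\alpha_ja_j$, and keep only the terms on the right with $L=\{j\}$ or $j\notin L$. Since $D=\sum_j\alpha_ja_j-\sum_{\#J\ge2}\beta_Ja^J$, we obtain

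$$\gamma_2D(a)\ \ge\ \sum_j\alpha_ja_j^2+\sum_{\#J\ge2}\Big(\sum_{j\in J}\alpha_j|P_{J\setminus\{j\}}|-\gamma_2\beta_J\Big)a^J.$$

Under (9), the right side is positive off the first axis. This excludes (b).

Now let $P_x=I$. Put $J'=J\setminus\{1\}$, and let $C$ be the covariance of $X_{J'}$ given $(X_1,Y)$. Its eigenvalues lie in $(0,1]$, so $1-|C|\le\operatorname{tr}(I-C)$. Also $|Q_J|\ge|Q_{J\cup\{1\}}|=Q_{11}|C|$, because adding an index multiplies a principal minor of $Q$ by a conditional variance, which is at most one. Using (6),

$$\beta_J\le Q_{11}(1-|C|)\le Q_{11}\sum_{j\in J'}(1-C_{jj})=\sum_{j\in J'}\beta_j.$$

Since $\gamma_2\beta_j\le\alpha_j$ for every $j\ge2$, condition (9) follows. □

## 5. Conclusion

The first two segments of the sparse IB path follow from one polynomial identity, a minimisation in one variable and an exchange of coordinates. Almost surely, the formulas of Rey et al. (2014) describe strict local minimisers, which are also optimal among all pairs containing the most informative feature. They describe the unique global minimisers exactly when no tie occurs on the first segment, as is the case for two features and for generic uncorrelated features. With three or more correlated features, a pair that omits the most informative feature can overtake the path, so the search over $p-1$ pairs does not by itself certify global optimality.
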